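# The vector Walras excess demand theorem without proper quasi-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous mapping into $\mathbb R^m$ whose components are quasi-convex in the first variable and concave in the second, a necessary and sufficient condition is obtained for the vector Walras excess demand theorem to hold at every level. The same condition characterizes the strong vector minimax property on all polytopes and at all levels. At the single level zero, the validity of the Walras theorem is shown to be undecidable, already for two bilinear forms on $\mathbb R^n\times\mathbb R^4$, where $n$ is part of the input.

**Key words.** Vector equilibrium problem, excess demand theorem, vector minimax theorem, Hilbert's tenth problem

## 1 Introduction

In what follows, $X$ and $Y$ are real locally convex Hausdorff spaces, $K\subset X$ is a nonempty compact convex set, and $D\subset Y$ is a nonempty closed convex set. Weak and strict inequalities in $\mathbb R^m$ are read componentwise, and $e=(1,\dots,1)$. Let $\varphi=(\varphi_1,\dots,\varphi_m):K\times D\to\mathbb R^m$ be continuous. We always assume that each criterion $\varphi_j(x,y)$ is **quasi-convex in $x$ and concave in $y$**.

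The vector Walras excess demand theorem at the level $c\in\mathbb R^m$ is the following statement.

> $(W_c)$ If $A:K\rightrightarrows D$ is upper semi-continuous (u.s.c.) with nonempty compact convex values, and $\varphi(x,y)\ge c$ for all $x\in K$, $y\in A(x)$, then there are $\bar x\in K$ and $\bar y\in A(\bar x)$ with $\varphi(x,\bar y)\ge c$ for all $x\in K$.

A polytope is the convex hull of a nonempty finite set. The strong minimax property at the level $c$ is the following statement.

> $(M_c)$ If $E\subset D$ is a polytope and for every $x\in K$ some $y\in E$ satisfies $\varphi(x,y)\ge c$, then some $\bar y\in E$ satisfies $\varphi(x,\bar y)\ge c$ for all $x\in K$.

For $m=1$ both statements are classical (see Gwinner (1981), and László and Viorel (2014) for a more recent scalar excess demand theorem). Fu (2000, Corollary 2) obtained $(W_c)$ for every $c$ when $\varphi$ is properly quasi-convex in $x$ in the sense of Ferro (1989). This means that at each point of a segment $[x_1,x_2]$ the value of $\varphi(\cdot,y)$ lies below $\varphi(x_1,y)$ or below $\varphi(x_2,y)$. For a bilinear $\varphi$ it forces every set $\varphi(K,y)$ to be totally ordered. Long, Huang and Teo (2008) and Hou, Gong and Yang (2010) relaxed Fu's assumption on the ordering cone, but kept proper quasi-convexity.

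That $(M_c)$ can fail for $m\ge2$ is the starting point of Blackwell (1956). In the language of Abernethy, Bartlett and Hazan (2010), $(M_c)$ says that a response-satisfiable orthant is satisfiable. The existence results known to us for these two problems give sufficient conditions only.

We ask exactly which mappings $\varphi$ satisfy the vector Walras theorem. Theorem 1 gives the answer when the level is arbitrary, as it is in Fu's statement. Unlike Fu, we need concavity in $y$ and the componentwise order. Theorem 2 shows that no algorithmically testable answer exists when the level is fixed. We begin with some notation and lemmas.

For $y\in D$ and nonempty $J\subset\{1,\dots,m\}$, put
$$\mu_j(y)=\min_{x\in K}\varphi_j(x,y),\qquad \rho_J(y)=\min_{x\in K}\max_{j\in J}\big(\varphi_j(x,y)-\mu_j(y)\big).$$
These functions are continuous, each $\mu_j$ is concave, and $0\le\rho_I\le\rho_J$ for $I\subset J$. The equality $\rho_J(y)=0$ means that the functions $\varphi_j(\cdot,y)$, $j\in J$, have a common minimizer. The conclusions of $(W_c)$ and $(M_c)$ both read $\mu(\bar y)\ge c$.

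**Definition 1.** The set $J$ is *essential* at $y\in D$ if there are points $y_i\in D$, $i\in J$, such that

(i) $\mu_j(y_i)>\mu_j(y)$ for all distinct $i,j\in J$;

(ii) no $u\in\operatorname{co}(\{y\}\cup\{y_i:i\in J\})$ satisfies $\mu_j(u)>\mu_j(y)$ for all $j\in J$.

Thus, on some polytope through $y$, the guaranteed values $\mu_j$, $j\in J$, cannot all be improved together, but they can once any one of them is dropped.

**Lemma 1.** *Let $E\subset D$ be a convex set whose affine hull is identified with $\mathbb R^d$. Let the functions $\mu_j|_E$, $j\in J$, be differentiable at $y\in\operatorname{int}E$, with gradients $g_j$. Then $J$ is essential at $y$, with points $y_i\in E$, if and only if there is a $\lambda>0$ in $\mathbb R^J$ such that every $\kappa$ with $\sum_j\kappa_jg_j=0$ is a multiple of $\lambda$. In particular, $J$ is essential if the $g_j$ are linearly independent.*

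*Proof.* Given such a $\lambda$, the range of $v\mapsto(\langle g_j,v\rangle)_{j\in J}$ contains $\lambda^\perp$. Choose $v_i$ with $\langle g_j,v_i\rangle=1$ for $j\ne i$ and $\sum_j\lambda_j\langle g_j,v_i\rangle=0$. For small $t>0$ the points $y_i=y+tv_i$ satisfy (i). By concavity, $\sum_j\lambda_j\mu_j\le\sum_j\lambda_j\mu_j(y)$ on the hull in (ii), so (ii) holds.

Conversely, (ii) and the separation theorem give a nonzero $\lambda\ge0$ for which the last inequality holds on that hull. Hence
$$\sum_j\lambda_j\langle g_j,y_i-y\rangle\le0\quad\forall i\in J.$$
By (i) and concavity, $\langle g_j,y_i-y\rangle>0$ for $j\neq i$. So every nonzero solution $\lambda\ge0$ of this system is strictly positive. If a relation $\kappa$ were not a multiple of $\lambda$, the line $\lambda+\mathbb R\kappa$ would contain a nonzero solution on the boundary of the orthant. This is impossible. ∎

**Lemma 2.** *If $(W_c)$ fails, then there are $\varepsilon>0$, a polytope $E\subset D$, and a continuous mapping $a$ of $K$ into the relative interior of $E$ such that, with $b=c-\varepsilon e$,*
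$$\varphi(x,a(x))>b\quad\text{and}\quad\mu(a(x))\not\ge b\qquad\forall x\in K.\tag{1}$$

*Proof.* Let $A$ violate $(W_c)$. Since $A(K)$ is compact, it misses the closed convex set $C=\{y\in D:\mu(y)\ge b\}$ for small $\varepsilon$. For each $x$, some continuous affine function is nonpositive on $C$ and positive on $A(x)$, hence on $A(x')$ for $x'$ near $x$. A partition of unity gives a continuous $\ell:K\times Y\to\mathbb R$, affine in $y$, such that $\ell(x,\cdot)$ is nonpositive on $C$ and positive on $A(x)$.

The sets $\{y\in D:\varphi(x,y)>b,\ \ell(x,y)>0\}$ are nonempty and convex, and their defining conditions are open in $x$. A second partition of unity gives a continuous selection with values in a polytope $E\subset D$. Moving it slightly towards a relative interior point of $E$ preserves the strict inequalities. ∎

**Lemma 3** (see Evans and Gariepy (1992)). *A locally Lipschitz mapping of an open subset of $\mathbb R^N$ into $\mathbb R^N$ takes null sets to null sets. It also takes the set of points where it has a singular derivative to a null set.*

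**Lemma 4** (Hopf, Borsuk; see Spanier (1966)). (i) *Let $\Gamma$ have the homotopy type of a CW complex of dimension at most three. A continuous mapping $\Gamma\to\mathbb C^2\setminus\{0\}$ which induces zero on $H^3(\cdot\,;\mathbb Z)$ is null-homotopic.*

(ii) *A null-homotopic mapping of a closed subset of a compact metric space into $\mathbb C^2\setminus\{0\}$ extends continuously to the whole space, with values in $\mathbb C^2\setminus\{0\}$.*

## 2 The Walras theorem at all levels

**Theorem 1.** *Let $K$, $D$ and $\varphi$ be as in Section 1. The following statements are equivalent.*

(i) *$(W_c)$ holds for every $c\in\mathbb R^m$.*

(ii) *$(M_c)$ holds for every $c\in\mathbb R^m$.*

(iii) *Whenever $J$ is essential at $y\in D$, the functions $\varphi_j(\cdot,y)$, $j\in J$, have a common minimizer on $K$.*

*Proof.* For (i) ⇒ (ii), apply $(W_c)$ to $A(x)=\{y\in E:\varphi(x,y)\ge c\}$. This mapping has a compact graph and nonempty convex values.

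For (ii) ⇒ (iii), let $J$ be essential at $y$, and suppose that $\delta=\rho_J(y)>0$. The compact sets
$$K_i=\{x\in K:\varphi_i(x,y)\ge\mu_i(y)+\delta\},\quad i\in J,$$
cover $K$. By concavity, Definition 1 remains satisfied when the $y_i$ are moved towards $y$. So we may assume that $\varphi_i(x,y_i)\ge\mu_i(y)+\delta/2$ on $K_i$.

Let $c$ be the componentwise infimum of the compact set $\bigcup_i\varphi(K_i,y_i)$. By the last inequality and Definition 1(i), $c_j>\mu_j(y)$ for every $j\in J$. The polytope $\operatorname{co}\{y_i:i\in J\}$ satisfies the hypothesis of $(M_c)$, so it contains a point with $\mu\ge c$. This contradicts Definition 1(ii).

For (iii) ⇒ (i), suppose that $(W_c)$ fails, and take $b$, $E$ and $a$ from Lemma 2. Identify the affine hull of $E$ with $\mathbb R^d$. By (1), $a$ is not constant, so $d\ge1$. We shall solve a family of fixed point problems, and use Lemma 3 to find a solution whose multiplier has an essential support.

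1) There are a nonempty $J$ and a vector $b'\le b$ such that $\Pi=\{y\in E:\mu_j(y)\ge b'_j\ \forall j\in J\}$ is nonempty and
$$a(x)\in\Pi\ \Longrightarrow\ \varphi_j(x,a(x))>\mu_j(a(x))+\rho_J(a(x))\quad\forall j\in J.\tag{2}$$

If some point of $E$ satisfies $\mu\ge b$, take $J=\{1,\dots,m\}$ and $b'=b$. Then (2) is vacuous by (1). Otherwise take a minimal nonempty $J$ for which
$$s=\max_{y\in E}\min_{j\in J}(\mu_j(y)-b_j)<0,$$
and put $b'=b+se$. By minimality, there are $y_i\in E$ with $\mu_j(y_i)\ge b_j$ for $j\in J\setminus\{i\}$.

Let $y\in\Pi$. If $\mu_i(y)>b'_i$ for some $i\in J$, a short step from $y$ towards $y_i$ would give $\mu_j>b'_j$ for all $j\in J$, against the definition of $s$. Hence $\mu_j(y)=b'_j<b_j$ for all $j\in J$, and the $y_i$ show that $J$ is essential at $y$. By (iii), $\rho_J(y)=0$. Now (2) follows from (1).

The graph of $a$ is compact. So there is an $\eta>0$ such that, whenever $x\in K$ and $|u-a(x)|\le\eta$, we have $u\in\operatorname{int}E$, $\varphi(x,u)>b$, and
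$$\mu_j(u)\ge b'_j-3\eta\ \ \forall j\in J\ \Longrightarrow\ \varphi_j(x,u)>\mu_j(u)+\rho_J(u)+\eta\ \ \forall j\in J.\tag{3}$$
Since $\Pi\neq\emptyset$, we can also fix $y^0\in\operatorname{int}E$ with $\mu_j(y^0)>b'_j-\eta$ for all $j\in J$.

2) Let $\Delta$ be the unit simplex of $\mathbb R^J$. There is a continuous $\xi:E\times\Delta\to K$ such that, for every $(y,\lambda)$,
$$\varphi_j(\xi(y,\lambda),y)<\mu_j(y)+\rho_{\operatorname{supp}\lambda}(y)+\eta\quad\text{for some }j\in\operatorname{supp}\lambda.\tag{4}$$

For nonempty $I\subset J$, the sets
$$\{x\in K:\varphi_j(x,y)<\mu_j(y)+\rho_I(y)+\eta\ \ \forall j\in I\}$$
are nonempty and convex, and their defining conditions are open in $y$. So they have a continuous selection $x_I:E\to K$. With the convention $\max\emptyset=0$, put
$$\omega_I(\lambda)=|I|\Big(\min_{i\in I}\lambda_i-\max_{i\in J\setminus I}\lambda_i\Big)^+,\qquad \xi(y,\lambda)=\sum_I\omega_I(\lambda)x_I(y).$$
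The weights $\omega_I(\lambda)$ sum to one, and the sets of positive weight form a chain of subsets of $\operatorname{supp}\lambda$. By quasi-convexity, (4) holds for any $j$ in the smallest of these sets.

Fix a polynomial mapping $F$ into $\mathbb R^d$ with $|F-a\circ\xi|<\eta/2$ on $E\times\Delta$.

3) We construct a fixed point for each parameter in the open set
$$O=\{(\gamma,w)\in\mathbb R^J\times\mathbb R^d:\ b'_j-3\eta<\gamma_j<b'_j-2\eta\ \ \forall j\in J,\ \ |w|<\eta/2\}.$$

Let $(\gamma,w)\in O$. The compact convex set $C=\{y\in E:\mu_j(y)\ge\gamma_j\ \forall j\in J\}$ has $y^0$ in its interior. Let $\pi:\mathbb R^d\to C$ be the radial retraction with centre $y^0$. For $u\in\operatorname{int}E$, put $\Lambda(u)=\Delta$ if $u\in C$, and otherwise put
$$\Lambda(u)=\{\lambda\in\Delta:\lambda_j=0\text{ whenever }\mu_j(\pi(u))>\gamma_j\}.$$
In the second case $\pi(u)\in\partial C\cap\operatorname{int}E$, so $\Lambda(u)\ne\emptyset$. The mapping $\Lambda$ has convex values and a closed graph in $\operatorname{int}E\times\Delta$.

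The point $u=F(y,\lambda)+w$ lies within $\eta$ of $a(\xi(y,\lambda))$, hence in $\operatorname{int}E$. Kakutani's theorem gives $(y,\lambda)\in E\times\Delta$ with $y=\pi(u)$ and $\lambda\in\Lambda(u)$. If $u\in C$, then $y=u$, and (3) with $x=\xi(y,\lambda)$ contradicts (4). Therefore $y\in C\cap\operatorname{int}E$, and for some $t>0$,
$$u=y+t(y-y^0),\qquad \mu_j(y)=\gamma_j\quad\forall j\in\operatorname{supp}\lambda.\tag{5}$$

4) For almost every $(\gamma,w)\in O$, the set $\operatorname{supp}\lambda$ is essential at $y$.

We encode multipliers and slacks in one vector, as in the normal maps of Robinson (1992). For $y\in\operatorname{int}E$ and $z=z^+-z^-\in\mathbb R^J$ with $t(z)=\sum_jz_j^+>0$, define
$$\Phi(y,z)=\Big(\big(\mu_j(y)-z_j^-\big)_{j\in J},\ \ y+t(z)(y-y^0)-F\big(y,z^+/t(z)\big)\Big).$$
This mapping does not depend on $(\gamma,w)$. Its domain is open and has the same dimension as its target. Since the $\mu_j$ are concave, $\Phi$ is locally Lipschitz. For the fixed point of step 3, put $z_j=t\lambda_j-(\mu_j(y)-\gamma_j)$. Then (5) gives $z^+=t\lambda$ and $\Phi(y,z)=(\gamma,w)$.

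The pairs $(y,z)$ for which some $z_j$ vanishes, or some $\mu_j|_E$ is not differentiable at $y$, form a null set. Outside it $\Phi$ is differentiable. By Lemma 3, for almost every $(\gamma,w)$, every preimage lies outside this null set and has an invertible derivative. For $j\in\operatorname{supp}\lambda$ we have $z_j>0$, so the $j$-th row of this derivative is $(\nabla\mu_j(y),0)$. These gradients are therefore linearly independent, and Lemma 1 proves the claim.

5) Take such a parameter, and put $x=\xi(y,\lambda)$. By (iii), $\rho_{\operatorname{supp}\lambda}(y)=0$. By (4) and (5), some $j\in J$ satisfies
$$\varphi_j(x,y)<\gamma_j+\eta<b'_j-\eta.$$
On the other hand, $\varphi_j(x,y^0)\ge\mu_j(y^0)>b'_j-\eta$ and $\varphi_j(x,u)>b_j\ge b'_j$. Since $y\in[y^0,u]$, this contradicts the concavity of $\varphi_j(x,\cdot)$. ∎

**Remark 1.** Let $\varphi(\cdot,y)$ be properly quasi-convex. By connectedness, every segment contains a point whose value lies below the values at both ends. By compactness, all $m$ criteria then have a common minimizer. So, for the mappings considered here, Theorem 1 contains Corollary 2 of Fu (2000).

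**Remark 2.** Theorem 1 also holds for norm-continuous mappings into $C(\Theta)$, where $\Theta$ is compact, the order is pointwise, and $J$ runs over the finite subsets of $\Theta$. The first two implications are unchanged, because a compact subset of $C(\Theta)$ has a continuous pointwise infimum. The third follows from the finite case and the compactness of $A(K)$.

Lemma 1 turns Theorem 1 into a first-order test.

**Corollary 1.** *Let $D=\mathbb R^d$, and let all $\mu_j$ be differentiable. Then $(W_c)$ holds for every $c$ if and only if $\rho_J(y)=0$ whenever the gradients $\nabla\mu_j(y)$, $j\in J$, are linearly independent or their linear relations are spanned by one strictly positive vector.*

The next corollary shows that a common minimizer of all the criteria is not needed.

**Corollary 2.** *Let $m>d\geq1$, and let $\|\cdot\|_1,\dots,\|\cdot\|_m$ be arbitrary norms on $D=\mathbb R^d$. Put*
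$$K=\Big\{(x_1,\dots,x_m):\|x_j\|_j\le1\ \forall j,\ \sum_j\|x_j\|_j\le d\Big\},\qquad\varphi_j(x,y)=\langle x_j,y\rangle.$$
*Then $(W_c)$ holds for every $c$, although for $y\ne0$ the $m$ criteria have no common minimizer.*

*Proof.* At $y=0$ every point of $K$ minimizes every criterion. For $y\ne0$, we have $\rho_J(y)=0$ exactly when $|J|\le d$. Let $J$ be essential at $y\ne0$. Consider the convex sets $\{\mu_j>\mu_j(y)\}$, $j\in J$, and the hull in Definition 1. These $|J|+1$ sets have no common point, but any $|J|$ of them share $0$ or one of the $y_i$. Helly's theorem gives $|J|\le d$, and Theorem 1 applies. ∎

## 3 The Walras theorem at a fixed level

The proof of Theorem 1 varies the level. The next theorem shows that this cannot be avoided. The idea of representing Diophantine unknowns by degrees, and quadratic terms by a homotopy obstruction, is due to Čadek, Krčál, Matoušek, Vokřínek and Wagner (2014), who used it for the extension problem. Here the obstruction has to be realized by two bilinear forms.

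**Theorem 2.** *From any polynomial $f$ in several variables with integer coefficients, one can compute a number $n$ and two integer $n\times4$ matrices $T_1,T_2$ with the following properties. Let $K$ be the unit simplex of $\mathbb R^n$, let $D=\mathbb R^4$, and let $\varphi_j(x,y)=x^{\mathsf T}T_jy$, $j=1,2$. Then*

(i) *$(M_0)$ holds;*

(ii) *$(W_0)$ holds if and only if $f$ has no integer zero.*

*Proof.* Homology and cohomology have integer coefficients, and $\mathbb C^*=\mathbb C\setminus\{0\}$.

1) We replace $f=0$ by a system
$$\sum_i\alpha_i=\sum_i\beta_i=1,\qquad\alpha^{\mathsf T}N_l\beta=0\quad(l=1,\dots,k),\qquad\alpha,\beta\in\mathbb Z^r,\tag{6}$$
with integer matrices $N_l$.

New unknowns for products reduce $f=0$ to equations of degree at most two in $\alpha_1,\dots,\alpha_{r-1}$. Define $\alpha_r$ by $\sum_i\alpha_i=1$, and use this sum to write each equation as $\alpha^{\mathsf T}N\alpha=0$. Replace it by $\alpha^{\mathsf T}N\beta=0$. Finally add the equations $\alpha_i\sum_h\beta_h-\beta_i\sum_h\alpha_h=0$, which force $\alpha=\beta$. Thus (6) is solvable exactly when $f$ has an integer zero.

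2) We represent the matrices $N_l$ by surfaces.

Fix disjoint closed discs $B_1,B_2\subset\mathbb C$ with centres $o_1,o_2$. Obtain $\Omega_j$ from $B_j$ by removing $r$ open discs whose closures are disjoint and lie in $\operatorname{int}B_j$. Let $H_j$ be the set of their centres. All centres and radii are rational. For a continuous $g:\Omega_j\to\mathbb C^*$, let $\operatorname{ind}g\in\mathbb Z^r$ list its winding numbers along the $r$ small circles. Their sum is the winding number along $\partial B_j$.

The group $H_2(\Omega_1\times\Omega_2)$ is free on the $r^2$ products of small circles. Join suitably oriented copies of these tori by tubes. This gives a closed connected oriented surface $\Sigma_l$, mapped into $\operatorname{int}(\Omega_1\times\Omega_2)$, whose class has the coefficient matrix $N_l$. (Use a sphere if $N_l=0$.) Let $\Sigma$ be the disjoint union of the $\Sigma_l$, and let $\iota=(\iota_1,\iota_2)$ be the resulting mapping. For all continuous $g_j:\Omega_j\to\mathbb C^*$,
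$$\deg\big((g_1\iota_1,g_2\iota_2)|_{\Sigma_l}\big)=(\operatorname{ind}g_1)^{\mathsf T}N_l\operatorname{ind}g_2,\tag{7}$$
where the degree is taken in $H_2(\mathbb C^*\times\mathbb C^*)=\mathbb Z$.

We take $\iota$ linear on the triangles of a triangulation, with the vertices sent to rational points of $\mathbb R^4$ in general position. Two triangles with a common vertex then meet only in their common face, and any other two meet in at most one point. So $\iota$ is injective outside a finite set, and $H^2(\iota(\Sigma))\cong H^2(\Sigma)$.

Let $U\subset\Omega_1\times\Omega_2$ be a compact rational regular neighbourhood of $\iota(\Sigma)$. It deformation retracts onto this 2-complex. Hence a class in $H^2(U)$ is zero if it vanishes on every $\Sigma_l$. All these piecewise linear constructions are effective.

3) We define $T_1$ and $T_2$, and prove (i).

Identify the unit sphere $S\subset\mathbb R^3$ with $\mathbb C\cup\{\infty\}$ by stereographic projection. Put $\sigma p=p/|p|$ and $S_j=\Omega_j\cup(S\setminus B_j)$. Let $V\supset H_1\cup H_2$ be a finite set of rational points of $S$ such that $Q=\operatorname{co}V$ has $0$ in its interior. Call a pair $(F_1,F_2)$ of facets of $Q$ *marked* if $\sigma F_1\times\sigma F_2$ meets $\iota(\Sigma)$. We require that

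(a) no facet $F$ with $\sigma F\cap S_j\ne\emptyset$ has a vertex in $H_j$;

(b) if $(F_1,F_2)$ is marked and $F_j'$ is a facet meeting $F_j$, $j=1,2$, then $\sigma F_1'\times\sigma F_2'\subset\operatorname{int}U$.

Both conditions hold when $V$ is dense enough, since the facets are then small. They can be tested by Tarski's (1951) algorithm, so a suitable $V$ can be computed.

Let $G$ consist of the following pairs:

- $(v,0)$ with $v\in V\setminus H_1$;
- $(0,v)$ with $v\in V\setminus H_2$;
- $(v_1,v_2)$, where $v_j$ is a vertex of $F_j$ and $(F_1,F_2)$ is marked.

Put $R=\operatorname{co}G$ and $R_j=\{p=(p_1,p_2)\in R:p_j\in\partial Q\}$. For $z\in S$, let $\hat z$ be the point of $\partial Q$ with $\sigma\hat z=z$. We need three facts.

(R1) *If $p\in R_j$, then $\sigma p_j\notin H_j$.* Indeed, a point of $H_j$ is extreme in $Q$, and by (a) it is not the $j$-th entry of a pair in $G$.

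(R2) *If $p\in R_1\cap R_2$, then $(\sigma p_1,\sigma p_2)\in\operatorname{int}U$. For every $p\in R$, we have $[p_1,p_2]\cap\partial Q\subset\{p_1,p_2\}$.* To see this, let $p_j$ lie in a facet $F_j'$, $j=1,2$. A pair of $G$ with positive weight in $p$ lies in $F_1'\times F_2'$, so it is of the third kind, and (b) applies. Since $B_1\cap B_2=\emptyset$, (b) also gives $F_1'\ne F_2'$. So $p_1$ and $p_2$ never lie in a common facet.

(R3) *The set $R$ contains $(\hat z,0)$ for $z\in S_1$, $(0,\hat z)$ for $z\in S_2$, and $(\hat z_1,\hat z_2)$ for $(z_1,z_2)\in\iota(\Sigma)$.* This follows from (a) and the definition of $G$.

Let $n=|G|$, and let the row of $T_j$ indexed by $(v_1,v_2)\in G$ be $(1,-v_j)$. Multiplying both matrices by a common denominator makes them integral and affects neither $(W_0)$ nor $(M_0)$, so we omit this factor. Each $x\in K$ determines a convex combination $p\in R$. Write $y=(y_0,y')\in\mathbb R\times\mathbb R^3$, and let $h$ be the support function of $Q$. Then
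$$\varphi_j(x,y)=y_0-\langle p_j,y'\rangle,\qquad\min\{\mu_1(y),\mu_2(y)\}=y_0-h(y').$$

Suppose that a polytope $E$ has no point with $\mu\ge0$. The scalar minimax theorem gives $q\in Q$ with $y_0<\langle q,y'\rangle$ on $E$. Choose $z$ with $q\in[0,\hat z]$. Since $S_1\cup S_2=S$, one of $(\hat z,0)$ and $(0,\hat z)$ lies in $R$. For a corresponding $x$, no $y\in E$ satisfies $\varphi(x,y)\ge0$. This proves (i).

4) Put $L_z=\mathbb C(1,z)$ for $z\in\mathbb C$, and $L_\infty=\mathbb C(0,1)$. Then $(W_0)$ fails if and only if there is a continuous mapping
$$\psi:R\to\mathbb C^2\setminus\{0\}\quad\text{with}\quad\psi(p)\notin L_{\sigma p_j}\quad\forall p\in R_j,\ j=1,2.\tag{8}$$

We first show that $(W_0)$ fails exactly when some continuous $\xi:R\to\partial Q$ satisfies $\xi(p)\notin[p_1,p_2]$ for all $p$.

Given $\xi$, let $q$ be the point of $[p_1,p_2]$ nearest to $\xi(p)$. Put $y'=\xi(p)-q$ and $y_0=\langle q,y'\rangle$. Then $y$ depends continuously on $x$, and
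$$\langle p_j,y'\rangle\le y_0<\langle\xi(p),y'\rangle\le h(y').$$
So $A(x)=\{y\}$ violates $(W_0)$.

Conversely, let $(W_0)$ fail. The mapping $K\to R$ has a continuous right inverse, obtained by triangulating $R$ with vertices in $G$ and lifting linearly. Composing it with the mapping of Lemma 2, we get a continuous $y'(p)$ with $h(y')>\max_j\langle p_j,y'\rangle$. In particular, $y'(p)\neq0$. Let $\xi(p)$ be the point of $Q$ nearest to $\tau y'(p)$. The projection inequality gives $\langle\xi(p),y'\rangle\ge h(y')-2/\tau$. By compactness, for large $\tau$ we have $\xi(p)\in\partial Q\setminus[p_1,p_2]$ for all $p$.

By (R2), the condition on $\xi$ says precisely that $\sigma\xi(p)\ne\sigma p_j$ for $p\in R_j$. Since $R$ is contractible, $\sigma\xi$ lifts through the bundle $\mathbb C^2\setminus\{0\}\to S$ with fibres $L_z\setminus\{0\}$. A lift satisfies (8). Conversely, every solution of (8) projects to such a $\sigma\xi$.

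5) If (8) is solvable, then so is (6).

Write $\psi=(\psi',\psi'')$. By Tietze's theorem, extend $p\mapsto\sigma p_j$ from the closed set $R_j'=\{p\in R_j:\sigma p_j\in B_j\}$ to a continuous $\zeta_j:R\to B_j$. Put
$$\theta_j=\psi''-\zeta_j\psi',\qquad O_j=\{p\in R:\theta_j(p)\ne0\}.$$
Since $\zeta_1\ne\zeta_2$ everywhere, the relatively open sets $O_1,O_2$ cover $R$. By (8), $R_j'\subset O_j$. So, by (R3), the functions $g_1(z)=\theta_1(\hat z,0)$ on $\Omega_1$ and $g_2(z)=\theta_2(0,\hat z)$ on $\Omega_2$ are defined and do not vanish. Put $\alpha=\operatorname{ind}g_1$ and $\beta=\operatorname{ind}g_2$.

The function
$$z\mapsto\frac{\psi''(\hat z,0)-z\,\psi'(\hat z,0)}{z-o_1},$$
with the value $-\psi'(\hat z,0)$ at $z=\infty$, is continuous and nonzero on the disc $S\setminus\operatorname{int}B_1$. Hence $g_1$ winds once along $\partial B_1$, and $\sum_i\alpha_i=1$. Similarly, $\sum_i\beta_i=1$.

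By (R3), $\chi=(\hat\iota_1,\hat\iota_2)$ maps $\Sigma_l$ into $O_1\cap O_2$. Inside $O_1$, the homotopy $(\hat\iota_1,t\hat\iota_2)$, $0\le t\le1$, joins $\chi$ to a mapping which factors through $\Omega_1$. Since $H_2(\Omega_1)=0$, the class $\chi_*[\Sigma_l]$ vanishes in $H_2(O_1)$. Likewise it vanishes in $H_2(O_2)$. As $H_3(R)=0$, the Mayer–Vietoris sequence shows that it vanishes in $H_2(O_1\cap O_2)$.

Thus $(\theta_1\chi,\theta_2\chi)$ has degree zero on $\Sigma_l$. The same two homotopies join $\theta_j\chi$ to $g_j\iota_j$ in $\mathbb C^*$. By (7), $\alpha^{\mathsf T}N_l\beta=0$.

6) If (6) is solvable, then so is (8).

Let $H_j=\{h_{j1},\dots,h_{jr}\}$, and put
$$g_1(z)=\prod_i(z-h_{1i})^{\alpha_i},\qquad g_2(z)=\prod_i(z-h_{2i})^{\beta_i},$$
$$\nu(z)=\frac{(-\bar z,1)}{\sqrt{1+|z|^2}},\qquad s_j(z)=\frac{g_j(z)}{|g_j(z)|}\,\nu(z).$$
As $z\to\infty$, we have $g_j(z)/z\to1$, so $s_j(z)\to(-1,0)$. Thus $s_j$ is continuous on $S\setminus H_j$, and $s_j(z)$ is a unit vector orthogonal to $L_z$ for the Hermitian product. In particular, $|\langle s_1(z_1),s_2(z_2)\rangle|<1$ for $z_1\ne z_2$.

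Let $\Gamma$ be the double mapping cylinder of the projections $S\setminus H_1\leftarrow U\to S\setminus H_2$. That is, $U\times[0,1]$ is attached to the disjoint union of the two end spaces by $(z_1,z_2,0)\sim z_1$ and $(z_1,z_2,1)\sim z_2$. Define $s:\Gamma\to\mathbb C^2\setminus\{0\}$ to be $s_j$ on $S\setminus H_j$, and
$$s(z_1,z_2,t)=(1-t)s_1(z_1)+ts_2(z_2).$$

We claim that $s$ is null-homotopic. Let $\Gamma'\subset\Gamma$ be the cylinder of $\Omega_1\leftarrow U\to\Omega_2$. All four end spaces are homotopy equivalent to graphs. Hence $\Gamma$ has the homotopy type of a 3-complex, and the Mayer–Vietoris sequence gives isomorphisms $H^3(\Gamma)\cong H^2(U)\cong H^3(\Gamma')$ compatible with restriction. By Lemma 4(i), it suffices to show that $s|_{\Gamma'}$ induces zero on $H^3$.

Move $z_j$ linearly to $o_j$ in the factor $\nu(z_j)$ only. The two vectors stay linearly independent, because $B_1\cap B_2=\emptyset$. So, in the basis $\nu(o_1),\nu(o_2)$, the mapping $s|_{\Gamma'}$ is homotopic to
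$$\big((1-t)\,g_1/|g_1|,\ t\,g_2/|g_2|\big).$$
This is the mapping induced by $g_1/|g_1|$ and $g_2/|g_2|$ from $\Gamma'$ to the double mapping cylinder of $S^1\leftarrow S^1\times S^1\to S^1$, which is the 3-sphere. By naturality, it pulls a generator of $H^3$ back to the class in $H^2(U)$ whose value on $\Sigma_l$ is, up to sign, the degree (7). These values are $\alpha^{\mathsf T}N_l\beta=0$. By step 2 the class is zero, and the claim follows.

Let $\delta(p)$ be the distance from $p$ to $R_1\cap R_2$. By (R2), there is a $\delta_0>0$ such that $p_1,p_2\ne0$ and $(\sigma p_1,\sigma p_2)\in U$ whenever $\delta(p)\le\delta_0$. Map $R_1\cup R_2$ continuously into $\Gamma$ by sending $p\in R_j$ to
$$\Big(\sigma p_1,\ \sigma p_2,\ \frac12+(-1)^j\frac{\delta(p)}{2\delta_0}\Big)\quad\text{if }\delta(p)\le\delta_0,$$
and to $\sigma p_j\in S\setminus H_j$ if $\delta(p)\ge\delta_0$. The latter is allowed by (R1). The composition with $s$ is null-homotopic, so by Lemma 4(ii) it extends to $\psi:R\to\mathbb C^2\setminus\{0\}$.

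For $p\in R_1$, either $\psi(p)=s_1(\sigma p_1)$, or the cylinder coordinate satisfies $0<t\le1/2$ and
$$|\langle\psi(p),s_1(\sigma p_1)\rangle|\ge(1-t)-t\,|\langle s_2(\sigma p_2),s_1(\sigma p_1)\rangle|>0.$$
In both cases $\psi(p)\notin L_{\sigma p_1}$. The argument on $R_2$ is symmetric, so (8) holds.

Steps 1, 4, 5 and 6 together prove (ii). ∎

**Corollary 3.** *Let the input be a number $n$ and two integer $n\times4$ matrices, with $K$, $D$ and $\varphi$ defined from them as in Theorem 2. It is decidable whether $(W_c)$ holds for every $c$. It is undecidable whether $(W_0)$ holds, even among the inputs that satisfy $(M_0)$.*

*Proof.* For these data, condition (iii) of Theorem 1 is a first-order sentence over the real field, so it is decidable by Tarski (1951). The second assertion follows from Theorem 2, since no algorithm decides whether an integer polynomial has an integer zero (see Matiyasevich (1993)). ∎

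**Remark 3.** The number of criteria in Theorem 2 is the smallest possible, because $(W_c)$ always holds for $m=1$. We do not know whether the dimension four of $D$ can be lowered.
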